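# The state complexity of over-approximating weakly-hard constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weakly-hard constraint AnyMiss(m,k) allows at most m deadline misses in any k consecutive jobs. Its minimal automaton has $\binom km$ states, which limits stability verification. De Maeyer, Hermanns and Maggio proved that a smaller automaton Trim(m,k,c) accepts a superset of the language. We show that Trim enforces the window k−c+1 and no longer one, and we ask how many states this precision requires. Trim uses at least $\binom km/c$. For fixed m ≥ 2 and c = o(k), we show that $(1+o(1))\binom km/c^{m-1}$ states suffice, and that nondeterministic automata can save asymptotically at most a further factor m. If gcd(m,c) divides k, or if c → ∞, the same size suffices to keep the error from accumulating over successive windows. For this stronger guarantee the size is optimal among all nondeterministic automata, including the leading constant. For m = 2 we also find the optimal constant without the stronger guarantee. Finally, we relate both guarantees to joint spectral radius verification.

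## 1 Introduction

Control tasks on embedded platforms sometimes miss deadlines, and weakly-hard constraints [2] describe the miss patterns that a design must tolerate. Stability is verified by combining the closed-loop dynamics with an automaton for the constraint and bounding a joint spectral radius [3, 4]. For AnyMiss(m,k), the minimal automaton has $\binom km$ states [5]. With k = 300, this is over four million already for m = 3.

De Maeyer, Hermanns and Maggio [1] address this with the automata Trim(m,k,c), where c is a compression factor. Their main theorem states that Trim simulates the minimal automaton, and they count its states. The simulation does not limit the additional patterns that Trim admits. Moreover, Trim keeps at least $\binom{k-1}{m-1}$ states whatever the value of c, and [1] gives no lower bound for other constructions.

Related ideas appear in other fields. Ben Basat, Einziger and Friedman [6] allow slack in the length of a sliding window and store one counter per block of the stream. Wu, Tandon, Varshney and Motani [7] use block counts to obtain small machines for skip-sliding window codes. The simplest case of our construction (θ = 0 below) adapts this idea, and we claim no novelty for the idea itself. The lower bounds of [6] concern deterministic algorithms that report a sum, and in general they are tight only up to a constant factor in the number of *bits*. Ganardi et al. [8] prove nondeterministic lower bounds for a different approximation, based on Hamming distance. For verification we need to count *states*, since they determine the size of the matrices.

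We call an over-approximation of AnyMiss(m,k) a *c-approximation* if it enforces AnyMiss(m, k−c+1). We call it *drift-free* if it enforces AnyMiss(jm, jk−c+1) for every j ≥ 1. Trim(m,k,c) turns out to be a c-approximation, and c cannot be lowered in this statement. For fixed m ≥ 2 and c = o(k), we prove the following.

- If gcd(m,c) divides k, or if c → ∞, the smallest drift-free c-approximation has $(1+o(1))\binom km/c^{m-1}$ states. The construction is deterministic, while the lower bound allows nondeterminism.
- Without drift-freeness, this size is attainable with no further condition on c, and it is asymptotically within a factor min(m,c) of the optimum. It is smaller than Trim by a factor of at least $(1-o(1))c^{m-2}$.
- For m = 2, the smallest nondeterministic c-approximation has $(1+o(1))\binom k2/(2c-1)$ states. For large c, this is about half the size of Trim.

The underlying bounds are explicit and also apply to larger c. For fixed m and c ≈ εk with fixed 0 < ε < 1, they give Θ(k) states, against Ω(k^{m−1}) for Trim.

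Section 2 gives the definitions and states the problem. Section 3 contains the construction and the lower bounds. Section 4 discusses verification, and Section 5 concludes. Appendices A, B and C contain the remaining proofs.

## 2 Background and problem statement

We consider the system $x_{n+1}=\Phi_{\sigma(n)}x_n$ with d×d matrices $\Phi=(\Phi_0,\Phi_1)$. The letter 0 is a deadline miss and 1 is a hit. Words are read from left to right.

We measure time in hits: the *time* of a position in a word is the number of hits before it. The times of the successive misses are denoted by $t_1\le t_2\le\cdots$.

**Definition 2.1 (Weakly-hard language).** For 1 ≤ M < K, the language $\mathcal L(M,K)$ of AnyMiss(M,K) consists of the finite words in which no factor of length at most K contains M+1 misses. Equivalently,
$$t_{i+M}-t_i\ge K-M\quad\text{whenever both misses exist.}$$

**Definition 2.2 (Automaton).** An automaton $\mathcal G$ is a finite directed graph with edges labelled 0 or 1, possibly nondeterministic. Its size $|\mathcal G|$ is its number of states. Its language $\mathcal L(\mathcal G)$ is the set of labels of its paths.

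Our lower bounds also cover automata with designated initial and accepting states. After useless states are deleted, every path label is a factor of an accepted word, and each $\mathcal L(M,K)$ is closed under taking factors.

Let $\Phi_w$ be the matrix product along w. The constrained joint spectral radius [4] is
$$\rho(\mathcal G,\Phi)=\limsup_{n\to\infty}\ \max_{w\in\mathcal L(\mathcal G),\,|w|=n}\|\Phi_w\|^{1/n}.$$
We write $\rho_{M,K}(\Phi)$ when the language is $\mathcal L(M,K)$. Stability means that this number is below 1. For deterministic $\mathcal G$, it equals the joint spectral radius of the Kronecker products used in [1, 3].

**Notation.** Throughout,
$$2\le m<k,\qquad h=k-m,\qquad 1\le c\le h,\qquad s=c-1.$$
Intervals consist of integers, and $\mathbf 1$ is the all-ones vector.

We use two automata from [1]. The minimal automaton $\mathcal H_{m,k}$ has states $\langle u_1,\dots,u_m\rangle$ with $h\ge u_1\ge\dots\ge u_m\ge0$. A hit replaces each $u_i$ by $\max(u_i-1,0)$. A miss requires $u_m=0$ and leads to $\langle h,u_1,\dots,u_{m-1}\rangle$. From the zero tuple, $\mathcal H_{m,k}$ reads exactly $\mathcal L(m,k)$.

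The automaton $\mathcal T_{m,k,c}$ for Trim(m,k,c) keeps the states with $u_m=0$ or $u_1\equiv u_2\pmod c$. On a miss with $u_{m-1}>0$, it inserts $h-((h-u_1)\bmod c)$ in place of h. The simulation theorem of [1] gives $\mathcal L(m,k)\subseteq\mathcal L(\mathcal T_{m,k,c})$.

### 2.1 Problem statement

Language inclusion alone can be achieved with one state, so sizes must be compared at a given precision.

**Definition 2.3 (Approximation).** An automaton $\mathcal G$ is a *c-approximation* if

1. $\mathcal L(m,k)\subseteq\mathcal L(\mathcal G)$, and
2. $\mathcal L(\mathcal G)\subseteq\mathcal L(m,k-s)$.

It is *drift-free* if, in addition,

3. $\mathcal L(\mathcal G)\subseteq\mathcal L(jm,jk-s)$ for all j ≥ 1, that is, $t_{i+jm}-t_i\ge jh-s$ along every path.

The exact constraint gives $t_{i+jm}-t_i\ge jh$. Condition 2 allows a loss of s hits in every window. Condition 3 allows this loss only once, and so preserves the maximal long-run miss rate m/k.

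The problem is to determine the least size $N(m,k,c)$ of a c-approximation and the least size $N^*(m,k,c)$ of a drift-free one. Trim provides the baseline.

**Proposition 2.4.** $\mathcal T_{m,k,c}$ is a c-approximation. For c ≥ 2, it has a cycle whose label violates AnyMiss(m, k−s+1). Moreover,
$$|\mathcal T_{m,k,c}|\ge\binom{k-1}{m-1}+\frac1c\binom{k-1}m\ge\frac1c\binom km.$$

*Proof.* See Appendix A. ∎

## 3 Finding the smallest compression

Trim rounds one entry of the tuple, and does so only in states with $u_m>0$. We round every entry when it is created. We first show that this preserves the precision, then count the states, and then prove the lower bounds.

### 3.1 Automaton $\mathcal C_\theta$ as a compression of $\mathcal H_{m,k}$

Each entry is a countdown. After reaching zero, it cycles through [−s,0], which keeps track of its residue modulo c. Set
$$\operatorname{dec}(u)=\begin{cases}u-1&u>-s,\\0&u=-s.\end{cases}$$
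In both cases $\operatorname{dec}(u)\equiv u-1\pmod c$. A parameter θ shifts the rounding grid at each miss, and a suitable choice of θ will remove drift.

**Definition 3.1 (Clock automaton).** For θ ∈ [0,s], the states of $\mathcal C_\theta$ are the tuples $u\in[-s,h]^m$ satisfying
$$u_i-u_{i+1}\equiv\theta\pmod c,\qquad u_i-u_{i+1}\ge-s\qquad(1\le i<m).$$
A hit applies dec to every entry. A miss requires $u_m\le0$ and leads to $\langle u_0,u_1,\dots,u_{m-1}\rangle$, where $u_0$ is the unique element of [h−s,h] congruent to $u_1+\theta$ modulo c. We denote by $u_{\rm init}$ the unique state in $[-s,0]^m$ with first entry 0.

For example, with m = 3, k = 7, c = 2 and θ = 0,
$$\langle0,0,0\rangle\xrightarrow{0}\langle4,0,0\rangle\xrightarrow{1}\langle3,-1,-1\rangle\xrightarrow{0}\langle3,3,-1\rangle\xrightarrow{1}\langle2,2,0\rangle.$$

**Lemma 3.2.** Every transition of $\mathcal C_\theta$ leads to a state of $\mathcal C_\theta$.

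*Proof.* See Appendix A. ∎

**Theorem 3.3.** The deterministic automaton $\mathcal C_\theta$ simulates $\mathcal H_{m,k}$ and is a c-approximation. If $m\theta\equiv h\pmod c$, it is drift-free.

*Proof.* As in [1], relate a state u of $\mathcal H_{m,k}$ to a state $\hat u$ of $\mathcal C_\theta$ when $\hat u_i\le u_i$ for all i. The zero tuple is related to $u_{\rm init}$. Hits preserve the relation, since $\operatorname{dec}(\hat u_i)\le\max(u_i-1,0)$. If u admits a miss, then $\hat u_m\le u_m=0$, so $\hat u$ admits one too, and its new entry is at most h. This proves the simulation and condition 1.

Now take any path of $\mathcal C_\theta$. Let $r_i$ be $t_i$ plus the value inserted by miss i. That entry is positive at all times before $r_i$, and it is in position m when miss i+m is read. Hence
$$r_i\ge t_i+h-s,\qquad t_{i+m}\ge r_i.\tag{1}$$
This proves condition 2.

Modulo c, the sum of an entry and the current time is unchanged by hits. The insertion rule therefore gives $r_{i+1}\equiv r_i+\theta$. If $m\theta\equiv h$, it follows that $r_{i+m}-r_i-h$ is a multiple of c. By (1), this multiple is at least −s > −c, so it is nonnegative. Consequently,
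$$t_{i+jm}\ge r_{i+(j-1)m}\ge r_i+(j-1)h\ge t_i+jh-s.\qquad∎$$

The congruence $m\theta\equiv h\pmod c$ is solvable exactly when gcd(m,c) divides h, or equivalently k. If c divides h, we can take θ = 0.

### 3.2 Number of states of $\mathcal C_\theta$

Let $S_m(n,c)$ be the number of tuples $0\le x_1\le\dots\le x_m\le n$ whose entries are all congruent modulo c.

**Lemma 3.4.** Let $q_\varphi$ be the number of elements of [0,n] congruent to φ modulo c. Then
$$S_m(n,c)=\sum_{\varphi=0}^{c-1}\binom{q_\varphi+m-1}{m},\qquad
\frac{(n+1)^m}{m!\,c^{m-1}}\le S_m(n,c)\le\frac{(n+mc)^m}{m!\,c^{m-1}}.$$

*Proof.* See Appendix A. ∎

**Theorem 3.5.** We have $|\mathcal C_0|=S_m(h+s,c)$, and $|\mathcal C_\theta|\le S_m(h+ms,c)$ for every θ.

*Proof.* See Appendix A. ∎

### 3.3 Number of states of any approximation

The same function gives a lower bound, with h−s in place of h+s. Let Z be the set of integer vectors with $0=z_1\le z_2\le\dots\le z_m\le h-s$. Let $Z_c\subseteq Z$ consist of the vectors whose entries are multiples of c. Writing a sorted tuple as $x=z+x_1\mathbf 1$ gives
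$$\sum_{z\in Z_c}(h-s-z_m+1)=S_m(h-s,c),\qquad
\sum_{z\in Z}(h-s-z_m+1)=\binom{k-s}{m}.\tag{2}$$

**Theorem 3.6.** Every drift-free c-approximation has at least $S_m(h-s,c)$ states.

The proof recovers countdowns from the states of an arbitrary automaton. We repeat a pattern of m misses, keeping the first fixed and delaying the others one hit at a time. The countdown error of the first miss is bounded and can only increase. At some stage it must equal the delay, and the states visited at that stage identify the pattern.

*Proof.* **Countdowns.** Fix a state p and a ∈ [1,m]. Consider the paths ending in p with a label 0v, where v has exactly jm−a misses for some j ≥ 1. Let $y_a(p)$ be the supremum, over these paths, of
$$jh-(\text{number of hits in }v).$$
It has two properties.

- **(P1)** If a path leaving p reads its a-th miss after f hits, then $y_a(p)\le f+s$.
- **(P2)** If a path from p to p′ has rm misses and n hits, with r ≥ 0, then $y_a(p')\ge y_a(p)+rh-n$.

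For (P1), join an incoming path to the outgoing one. The initial miss and the a-th miss after p have indices differing by jm. Condition 3 puts at least jh−s hits between them. For (P2), append the given path to each incoming path of p, and replace j by j+r.

**A test word.** Fix $z\in Z_c$. The word consists of rounds r = 1, 2, …, and round r has misses at the times
$$(r-1)h+x^{(r)}_a,\qquad a=1,\dots,m.$$
The rounds are grouped into stages b = 0, …, s. Stage b has ms+2 rounds, each with
$$x^{(r)}=(0,\ z_2+b,\ \dots,\ z_m+b).$$
The miss times are in order because $z_m+s\le h$. Since $x^{(r+1)}\ge x^{(r)}$ in every coordinate, the word belongs to $\mathcal L(m,k)$. Fix a path that reads it.

For each round r except the last, its *tail* is the set of positions after its last miss and before the next miss. The tail has one position for each time τ from $(r-1)h+x_m^{(r)}$ to rh. At such a position, with state p, put
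$$Y_a=y_a(p)+\tau-rh.$$
By (P2), each $Y_a$ is nondecreasing along the sequence of all tail positions. Also,
$$x_a^{(r)}\le Y_a\le x_a^{(r+1)}+s.\tag{3}$$
The left inequality uses the path starting with the a-th miss of round r, with j = 1. The right inequality is (P1) with $f=rh+x_a^{(r+1)}-\tau$. In particular, each $Y_a$ is an integer.

**Choosing a tail.** In the first ms+1 tails of a stage, (3) confines Y to a fixed translate of $[0,s]^m$. Being nondecreasing, Y changes at most ms times there. Each stage b therefore has a tail on which Y is constant, with value $Y^{(b)}$, and
$$0\le Y_1^{(0)}\le Y_1^{(1)}\le\dots\le Y_1^{(s)}\le s.$$
Take the least b with $Y_1^{(b)}\le b$. Then $Y_1^{(b)}=b$. This is immediate if b = 0, and otherwise $Y_1^{(b)}\ge Y_1^{(b-1)}\ge b$.

**Counting.** Let $P_z$ be the set of states on the chosen tail of this stage. Along the tail, $y_1(p)=b+rh-\tau$ decreases strictly, so its states are distinct. Thus
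$$|P_z|=h-z_m-b+1\ge h-s-z_m+1.$$
For $p\in P_z$ and a ≥ 2, inequality (3) gives
$$y_a(p)-y_1(p)=Y_a^{(b)}-b\in[z_a,z_a+s].$$
The left side depends only on p, and $z_a$ is a multiple of c = s+1. Hence p determines z. The sets $P_z$ are therefore disjoint, and (2) completes the proof. ∎

Allowing drift weakens this bound by a factor of at most m.

**Theorem 3.7.** Every c-approximation has at least
$$\max\left\{\frac{S_m(h-s,c)}{\min(m,c)},\ \frac{\binom{k-s}{m}}{c^m-s^m}\right\}$$
states.

*Proof.* See Appendix B. ∎

Some weakening is unavoidable, as the case of two misses shows.

**Theorem 3.8.** For m = 2, there is a nondeterministic c-approximation with at most $S_2(h+5s,\,2c-1)$ states.

*Proof.* See Appendix B. ∎

Together, these bounds give the main result.

**Theorem 3.9.** Fix m ≥ 2, and let k → ∞ with c = o(k).

(a) If gcd(m,c) divides k throughout, or if c → ∞, then
$$N^*(m,k,c)=(1+o(1))\frac{\binom km}{c^{m-1}}.$$

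(b) With no further condition on c,
$$\frac{1-o(1)}{\min(m,c)}\cdot\frac{\binom km}{c^{m-1}}\le N(m,k,c)\le(1+o(1))\frac{\binom km}{c^{m-1}}.$$

(c) $N(2,k,c)=(1+o(1))\binom k2/(2c-1)$.

The upper bounds in (a) and (b) are attained by deterministic automata.

*Proof.* By Lemma 3.4, $S_m(n,c)=(1+o(1))\binom km/c^{m-1}$ whenever n = k+o(k). Theorems 3.3, 3.5 and 3.6 then give (a) under the divisibility condition.

If c → ∞, use the construction with the largest c′ ≤ c such that c′ ≡ 1 (mod m). A drift-free c′-approximation is also a drift-free c-approximation, and c′/c → 1.

Part (b) follows from Theorems 3.3, 3.5 and 3.7. Part (c) follows from Theorems 3.7 and 3.8 and Lemma 3.4, since c²−s² = 2c−1. ∎

**Remark 3.10.** The explicit bounds also cover other regimes. If h = qc, then for every m,
$$c\binom{m+q-2}{m}\le N^*(m,k,c)\le c\binom{m+q}{m}.$$
For fixed q, the upper bound is linear in k and polynomial in m. If instead m and ε ∈ (0,1) are fixed and c = ⌈εk⌉, then N and N* are both Θ(k). This follows from Lemma 3.4, using c′ as above for the upper bound.

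## 4 Consequences for verification

We now compare concrete sizes, bound the error in the joint spectral radius, and show that Definition 2.3 is forced by a natural verification requirement.

### 4.1 Comparing $\mathcal T_{m,k,c}$ and $\mathcal C_0$

Table 1 evaluates the formulas for k = 300. In each row c divides h, so $\mathcal C_0$ is drift-free. Both compressed automata enforce the window k−s.

| m | c | k−s | minimal automaton | Trim (Prop. 2.4) | $\mathcal C_0$ | lower bound (Thm. 3.6) |
|---|---|---|---|---|---|---|
| 3 | 27 | 274 | ≈ 4.5·10⁶ | > 2.0·10⁵ | 9 828 | 6 072 |
| 4 | 37 | 264 | ≈ 3.3·10⁸ | > 1.3·10⁷ | 18 315 | 8 010 |
| 5 | 59 | 242 | ≈ 2.0·10¹⁰ | > 6.5·10⁸ | 14 868 | 3 444 |
| 10 | 58 | 243 | ≈ 1.4·10¹⁸ | > 6.9·10¹⁶ | 174 174 | 18 018 |

*Table 1. Numbers of states for AnyMiss(m,300).*

The comparison is at equal guaranteed window length. We do not claim that $\mathcal L(\mathcal C_0)\subseteq\mathcal L(\mathcal T_{m,k,c})$, so Trim may give a smaller spectral radius for a particular plant.

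### 4.2 The error in the joint spectral radius

**Proposition 4.1.** Let $\mathcal G$ be a c-approximation, and let $\rho=\rho_{m,k}(\Phi)$. Then $\rho\le\rho(\mathcal G,\Phi)\le\rho_{m,k-s}(\Phi)$. If $\Phi_1$ is invertible, then
$$\rho(\mathcal G,\Phi)\le\rho\cdot2^{d/(k-s)}\left(\frac{\rho^d}{|\det\Phi_1|}\right)^{s/(k-s)}.$$
If $\mathcal G$ is drift-free and $\Phi_0,\Phi_1$ commute, then $\rho(\mathcal G,\Phi)=\rho$.

*Proof.* See Appendix C. ∎

### 4.3 The lower bounds as limits on verification

An automaton could accept a few words outside $\mathcal L(m,k-s)$ and still certify every system that is stable under AnyMiss(m,k−s). This does not allow it to be smaller.

**Theorem 4.2.** Suppose that $\mathcal L(m,k)\subseteq\mathcal L(\mathcal G)$. For j ≥ 1, let $(V_j)$ be the following property: every pair Φ of nonnegative matrices of dimension jm+1 with $\rho_{jm,\,jk-s}(\Phi)<1$ satisfies $\rho(\mathcal G,\Phi)<1$.

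If $(V_1)$ holds, then $|\mathcal G|\ge N(m,k,c)$. If $(V_j)$ holds for all j, then $|\mathcal G|\ge N^*(m,k,c)$.

*Proof.* See Appendix C. ∎

Conversely, every c-approximation satisfies $(V_1)$, and every drift-free one satisfies all $(V_j)$. Thus N and N* are exactly the least sizes for these two verification requirements.

## 5 Conclusion

For fixed m and c = o(k), the window guarantee of Trim can be achieved with a state reduction of $c^{m-1}$ in place of c. If gcd(m,c) divides k or c → ∞, drift can be removed at no asymptotic cost, and the resulting size is asymptotically optimal among drift-free automata. When drift is allowed, we found the optimal constant for m = 2. For m ≥ 3, a gap of a factor at most min(m,c) remains. The results concern sizes and spectral radii; running times on control benchmarks have not been measured.

## A The structure and size of the automata

The times $r_i$ in Theorem 3.3 and the countdowns $y_a$ in Theorem 3.6 are analogues of the theoretical arrival time in the generic cell rate algorithm [12]. No result about that algorithm is used.

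### Proof of Proposition 2.4

Condition 1 is the theorem of [1]. Each miss inserts an entry of at least h−s. This entry decreases by at most one per hit and must be zero when the m-th subsequent miss is read. This gives condition 2.

From the zero tuple, the word $0^{m-1}1^s0$ leads to $\langle h-s,\dots,h-s\rangle$. Hence $0^{m-1}1^s0\,1^{h-s}0^m1^h$ labels a cycle. In this word $t_{2m}-t_m=h-s$, which violates AnyMiss(m,k−s+1).

Trim keeps all $\binom{k-1}{m-1}$ states with $u_m=0$. Group the other $\binom{k-1}m$ states of $\mathcal H_{m,k}$ by $(u_2,\dots,u_m)$. In each group, Trim keeps $u_1=u_2,u_2+c,\dots$, which is at least a fraction 1/c of the group. ∎

### Proof of Lemma 3.2

Both kinds of transition preserve the range of the entries and the congruences. It remains to check that consecutive differences are at least −s.

On a hit with $u_{i+1}=-s$, the new difference is $\operatorname{dec}(u_i)\ge-s$. On any other hit it is at least $u_i-u_{i+1}$. On a miss, the only new difference is $u_0-u_1\ge(h-s)-h=-s$. ∎

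### Proof of Lemma 3.4

A tuple with common residue φ is a multiset of size m chosen from $q_\varphi$ values. This gives the formula. We also have
$$\frac{q^m}{m!}\le\binom{q+m-1}m\le\frac{(q+m-1)^m}{m!}.$$
The lower bound follows from convexity and $\sum_\varphi q_\varphi=n+1$. The upper bound follows from $q_\varphi\le n/c+1$. ∎

### Proof of Theorem 3.5

For θ = 0, consecutive differences are multiples of c greater than −c, so they are nonnegative. Adding s to each entry and reversing the tuple gives a bijection with the tuples counted by $S_m(h+s,c)$.

For θ > 0, consecutive differences are at least θ−c. Put $w_i=u_i+s+(m-i)(c-\theta)$. Each $w_i-w_{i+1}$ is then a nonnegative multiple of c. Moreover, $w_m\ge0$ and $w_1\le h+ms$. The map $u\mapsto w$ is injective, which proves the bound. ∎

## B The size of approximations with drift

### Proof of Theorem 3.7

We combine loop removal with path splicing, as in the fooling-set method [9].

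For $z\in Z$, take the word of $\mathcal L(m,k)$ with miss times $z_1,\dots,z_m,z_1+h,\dots,z_m+h$, ending at its last miss. Fix a path reading it. Let $Q_z$ be the set of states visited between misses m and m+1.

Removing loops from this part of the path leaves a simple path with $\ell\le|Q_z|-1$ hits. Condition 2, applied to misses 1 and m+1 of the shortened word, gives $z_m+\ell\ge h-s$. Hence
$$|Q_z|\ge h-s-z_m+1.\tag{4}$$

Fix a state p. For each z with $p\in Q_z$, choose a time $\tau_z$ at which this part of the path visits p. For two such vectors z and z′, follow the path of z up to p and then the path of z′. Misses a and a+m now occur at times $z_a$ and $\tau_z+h+z'_a-\tau_{z'}$. Condition 2 gives
$$(z_a-\tau_z)-(z'_a-\tau_{z'})\le s.$$
All vectors $z-\tau_z\mathbf 1$ with $p\in Q_z$ therefore lie in one cube $\beta+[0,s]^m$.

Since $z_1=0$, distinct vectors z give distinct lines $z+\mathbb Z\mathbf 1$. A line meeting the cube is determined by its lowest point in the cube, and this point agrees with β in at least one coordinate. There are $c^m-s^m$ such points. Thus p lies in at most $c^m-s^m$ of the sets $Q_z$.

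If $z\in Z_c$, all coordinates of the lowest point have the same residue modulo c. This residue determines the point, because each side of the cube contains exactly c integers. It is also the residue of one of $\beta_1,\dots,\beta_m$. Thus p lies in at most min(m,c) sets $Q_z$ with $z\in Z_c$.

Summing (4) over $Z_c$ and over Z, and using (2), gives the two bounds. ∎

### Proof of Theorem 3.8

**Construction.** Let g = 2s+1 = 2c−1. Since g is odd, there is a θ with $2\theta\equiv h\pmod g$. The states are the pairs $u\in[-2s,h+s]^2$ with
$$u_1-u_2\equiv\theta\pmod g,\qquad u_1-u_2\ge-2s.$$
A hit decreases each entry by one, except that −2s becomes 0. As in Lemma 3.2, the result is a state. A miss requires $u_2\le0$ and may lead to any state u′ with
$$u'_1\ge h-s,\qquad\max(u'_2,0)\ge\max(u_1,0).$$

Choose κ ∈ [0,2s] with κ ≡ −θ (mod g). The map $u\mapsto(u_2+2s,\ u_1+2s+\kappa)$ injects the states into the tuples counted by $S_2(h+5s,g)$.

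**Condition 2.** An entry starts at h−s or more. Its positive part drops by at most one per hit, and does not drop when the entry moves to the second position. It must be zero for the following miss. Hence $t_{i+2}-t_i\ge h-s$.

**Condition 1.** Given a word of $\mathcal L(2,k)$, extend it in both directions with widely spaced misses. It suffices to find a path for the extension. Put $\delta_i=t_{i+2}-t_i-h\ge0$. Let $e_i\in[-s,s]$ be congruent to $t_{i+1}-t_i-\theta$ modulo g. Then $e_i+e_{i+1}\equiv\delta_i$. Define
$$(b_i,a_{i+1})=\begin{cases}(e_i,\,0)&e_i\ge0,\\(e_i+g,\,0)&e_i<0,\ \delta_i>s+e_i,\\(0,\,-e_i)&e_i<0,\ \delta_i\le s+e_i.\end{cases}$$
In each case,
$$b_i-a_{i+1}\equiv e_i\pmod g,\qquad0\le a_{i+1}\le s,\qquad0\le b_i\le\min(2s,\,s+\delta_i).\tag{5}$$
We also have $a_{i+1}\le b_{i+1}$. Only the third case needs checking. There $0<\delta_i-e_i\le s$, so $e_{i+1}=\delta_i-e_i$. Therefore $b_{i+1}=e_{i+1}\ge-e_i=a_{i+1}$.

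Write $\operatorname{red}(x)=x$ for x ≥ −2s. For smaller x, let $\operatorname{red}(x)$ be its representative modulo g in [−2s,0]. At time τ between misses i+1 and i+2, use the pair
$$\big\langle\operatorname{red}(t_{i+1}+h-s+a_{i+1}-\tau),\ \operatorname{red}(t_i+h-s+b_i-\tau)\big\rangle.$$
By (5), its entries lie in the required range and their difference is congruent to θ. Before reduction, the difference is at least −2s. If the second entry is reduced, it is nonpositive, so the bound still holds. Reducing only the first entry increases the difference. The pair is therefore a state.

These states follow the hit transitions. At miss i+2, the unreduced second entry is $b_i-s-\delta_i\le0$, so the miss is enabled. The new first entry is $h-s+a_{i+2}\ge h-s$. The condition on the new second entry holds because $b_{i+1}\ge a_{i+1}$ and reduction preserves positive parts. ∎

## C The joint spectral radius

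### Proof of Proposition 4.1

The first two inequalities follow from the language inclusions.

Suppose that $\Phi_1$ is invertible, with eigenvalues $\lambda_1,\dots,\lambda_d$. We may assume s ≥ 1. Since $1^n\in\mathcal L(m,k)$ for all n, we have $|\lambda_l|\le\rho$. Fix γ > ρ, and choose C with $\|\Phi_w\|\le C\gamma^{|w|}$ for all $w\in\mathcal L(m,k)$.

The Cayley–Hamilton theorem gives $\prod_l(I-\lambda_l^{-s}\Phi_1^s)=0$. Expanding the product gives
$$I=\sum_{j=1}^d\beta_j\Phi_1^{js},\qquad
\sum_j|\beta_j|\gamma^{js}\le\prod_l\Big(1+\frac{\gamma^s}{|\lambda_l|^s}\Big)\le B:=2^d\Big(\frac{\gamma^d}{|\det\Phi_1|}\Big)^s.$$

Let $w\in\mathcal L(m,k-s)$ have length n. Insert this expression for I into $\Phi_w$ after every (k−s)-th letter. Each resulting term corresponds to a word with at least s extra hits at every insertion point.

A factor of w with m+1 misses has length at least k−s+1, so it has an insertion point in its interior. After insertion its length is at least k+1. All the resulting words therefore belong to $\mathcal L(m,k)$, and
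$$\|\Phi_w\|\le C\gamma^nB^{\lfloor n/(k-s)\rfloor}.$$
Taking n-th roots and letting n → ∞ and then γ ↓ ρ proves the bound.

Finally, let $\mathcal G$ be drift-free and let the matrices commute. Words without misses already belong to $\mathcal L(m,k)$. Suppose that $w\in\mathcal L(\mathcal G)$ has a ≥ 1 misses and b hits, and put j = ⌊(a−1)/m⌋. Then b ≥ jh−s ≥ (j−1)h. So there is a word $w'\in\mathcal L(m,k)$ with jm misses and b hits: separate j blocks $0^m$ by blocks $1^h$, and append the remaining hits. We have $\Phi_w=\Phi_0^{a-jm}\Phi_{w'}$ with 1 ≤ a−jm ≤ m. Hence $\rho(\mathcal G,\Phi)\le\rho$. ∎

### Proof of Theorem 4.2

The first step is a standard argument from constrained coding [10]. The second builds nonnegative matrices that detect a forbidden word, in the spirit of [11].

Some strongly connected component $\mathcal G'$ of $\mathcal G$ reads all of $\mathcal L(m,k)$. Otherwise, choose for each component a word $w_i\in\mathcal L(m,k)$ that it cannot read, and put $W=w_11^kw_21^k\cdots w_r1^k$. The word $W^r$ belongs to $\mathcal L(m,k)$. A path reading it changes component at most r−1 times. It therefore reads a whole copy of W inside one component, a contradiction.

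It now suffices to show that $(V_j)$ implies $\mathcal L(\mathcal G')\subseteq\mathcal L(M,K)$, where M = jm and K = jk−s. Suppose that this inclusion fails, and put H = K−M. By strong connectivity, $\mathcal G'$ has a closed path whose label v contains M+1 successive misses with at most H−1 hits between the first and the last.

Let $\varepsilon=3^{-|v|}$. Define a weighted graph on the vertices 0, …, M as follows.

- Vertex 0 has a loop of weight 1 for each letter.
- Every other vertex has a hit loop of weight ε.
- For 0 ≤ i < M, there is a miss edge i → i+1 of weight 1.
- There is a miss edge M → 0 of weight $\varepsilon^{-H}$.

Let $\Psi_0,\Psi_1$ be its weight matrices. An excursion that leaves vertex 0 and returns reads M+1 successive misses. If it reads n hits, its weight is $\varepsilon^{n-H}$.

For $w\in\mathcal L(M,K)$, every complete excursion has weight at most 1. Only an initial incomplete excursion can weigh more, and it weighs at most $\varepsilon^{-H}$. From each vertex, at most $2^{|w|}$ paths read w. Thus $\rho_{M,K}(\Psi)\le2$.

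On the other hand, v labels a path from 0 to 0 that makes one excursion, of weight at least 1/ε, and otherwise stays at 0. Repeating v gives $\rho(\mathcal G,\Psi)\ge\varepsilon^{-1/|v|}=3$.

The pair Φ = Ψ/3 therefore has $\rho_{M,K}(\Phi)\le2/3$ and $\rho(\mathcal G,\Phi)\ge1$. This contradicts $(V_j)$. ∎
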